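# The Price of Not Observing the Population in Mean-Field Congestion Games on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized policies for mean-field games act without observing the population, whose initial distribution is often unknown. Risk-averse equilibria have been proposed for this setting, but with no bound on the loss relative to agents who know that distribution. We bound this loss for games in which agents move deterministically on an undirected graph and pay only for congestion. For linear congestion on $n$ states with maximum degree $\Delta$, we construct one policy whose cost is within a factor $O(\sqrt{\Delta\log n})$ of the informed optimum for every initial distribution and every horizon. It uses only the agent's own initial state and private randomness. The factor is optimal when $\Delta\ge3$ and $n\ge\Delta^{C\Delta}$. Every other positive power-law congestion cost admits a factor $O(\log n)$ at bounded degree. On any finite set of initial distributions, a risk-averse quantal response equilibrium inherits these bounds up to explicit additive terms, provided that agents condition on their initial state and risk is measured on the population's relative cost. The existing mean-field risk-averse quantal response equilibrium can instead lose a factor $\Omega(\sqrt n/\log n)$ on a cycle. Both restrictions on the game matter, since one-way moves or a fixed movement cost can force a polynomial loss.

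## 1 Introduction

Mean-field games (MFGs) replace a large population by a representative agent and a flow of distributions [Huang et al., 2006]. An equilibrium policy can be executed from local information, but it is computed for one initial distribution. When that distribution is unknown, the agents must either measure it or commit to a single policy for all possibilities.

Jeloka et al. [2026a] take the second route. Their mean-field risk-averse quantal response equilibrium (MF-RQE) hedges over a finite set of initial distributions, and their benchmarks include a congestion game on a line. Their theorems concern existence, finite-population approximation and convergence. This leaves the question on which the approach depends: *how much must a population lose because it cannot observe itself?*

We answer this question for pure congestion games on undirected graphs. An informed population can find its crowded regions and the routes that drain them. An uninformed agent cannot even tell whether it is in a crowd. Nevertheless, if the agent remembers where it started, then for linear congestion and a fixed number of actions the worst-case loss grows only as the square root of the logarithm of the number of states.

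For $n$ states and maximum degree $\Delta$, our contributions are:

1. An explicit policy with ratio $O(\sqrt{\Delta\log n})$ for linear congestion, valid for all initial distributions and horizons at once (Theorem 1). Other power laws admit a bound logarithmic in $n$ (Theorem 2).
2. A lower bound that matches Theorem 1 for $\Delta\ge3$ and $n\ge\Delta^{C\Delta}$, even when the prior and horizon are known (Theorem 3).
3. A Bayesian, population-level variant of MF-RQE whose equilibria satisfy the upper bounds, up to additive terms, on every member of a finite scenario set (Theorem 4).
4. Examples with polynomial loss for an MF-RQE, for one-way moves and for movement costs (Propositions 1–3).

## 2 Related Work

**Uncertain Initial Distributions in MFGs.** Master policies handle all initial distributions by observing the mean field [Perrin et al., 2022]. Bertucci [2022] studies equilibria in which players hold beliefs about the population. Jeloka et al. [2026a] adapt the risk-averse quantal response equilibrium (RQE) of Mazumdar et al. [2025] to uncertain initial distributions, and Jeloka et al. [2026b] treat uncertainty about other populations. To our knowledge, this literature gives no multiplicative guarantee against the informed optimum that is uniform over initial distributions.

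**Oblivious Routing.** In static undirected networks, demand-independent routes achieve ratio $O(\log n)$ for maximum edge load [Räcke, 2008] and for $\ell_p$ norms of the load [Englert and Räcke, 2009]. Directed edges or node capacities can force polynomial ratios [Azar et al., 2003; Hajiaghayi et al., 2007]. Ghaffari et al. [2021] control congestion and path length together within polylogarithmic factors.

The closest result is due to Harsha et al. [2008]. For a single target and the sum of squared loads, they prove an $O(\log n)$ upper bound using electrical flows, and an $\Omega(\sqrt{\log n})$ lower bound. Our agents have no target, may wait, and pay for occupancy at each time. Inserting their ratio into our reduction as a black box would give a factor $\log n$. We obtain its square root by showing that the loss affects only moving agents and can be spread over time. Our lower-bound graph also shows that their static upper bound is tight (Corollary 2).

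**Borrowed Techniques.** Lemma 4 is, up to its constant, a weighted form of the bound of Harsha et al. We include a short entropy proof, in the spirit of Gurel-Gurevich et al. [2026], who sharpened the localization theorem of Schild et al. [2018]. Random delays come from Leighton et al. [1994]. The minimax step in Theorem 2 follows Englert and Räcke [2009]. Our use of Hardy's inequality follows the trace method of real interpolation [Bergh and Löfström, 1976].

## 3 Notation

We write $[k]=\{1,\dots,k\}$, and $\mathcal P(S)$ for the probability vectors on a finite set $S$. Logarithms are natural, and $|\cdot|_2$ is the Euclidean norm. The letters $C,c$ denote positive absolute constants, and $C_p,c_p$ denote positive constants that depend only on $p$. Their values may change between occurrences.

## 4 Problem Formulation

### 4.1 Mean-Field Congestion Games

Let $(\mathcal X,E)$ be a connected undirected graph with $n\ge2$ vertices and maximum degree $\Delta$. At each step an agent stays or moves to a neighbor, so it has at most $\Delta+1$ actions. A *trajectory* is a sequence of states generated in this way.

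Each state has a capacity $m(x)>0$. For a fixed exponent $p>1$, the reward is

$$r(x,u,\mu)=-\big(\mu(x)/m(x)\big)^{p-1}.$$

Linear congestion is the case $p=2$. For an edge, put $m(yz)=\min\{m(y),m(z)\}$. For a vector $v$ indexed by states or by edges, define

$$\|v\|=\Big(\sum_i \frac{|v(i)|^p}{m(i)^{p-1}}\Big)^{1/p}.$$

The population's average cost along a mean-field flow $(\mu_t)$ is then $\sum_{t=0}^{T-1}\|\mu_t\|^p$.

Let $\mathrm{OPT}_T(\mu)$ be the minimum of this cost over all laws on trajectories with initial distribution $\mu$. No policy with mean-field feedback does better. The first-order conditions of this convex problem say that every agent uses a cheapest trajectory. Hence $\mathrm{OPT}_T(\mu)$ is also the cost of the classical mean-field equilibrium started from $\mu$.

### 4.2 Policies without Mean-Field Feedback

**Definition 1 (Blind Policy).** A blind policy $\sigma$ assigns to each origin $x$ a law $\sigma_x$ on trajectories $\omega$ starting at $x$. From an initial distribution $\mu$, it generates the flow and cost

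$$\mu^\sigma_t(y)=\sum_x\mu(x)\,\sigma_x(\omega_t=y),\qquad J_T(\sigma,\mu)=\sum_{t=0}^{T-1}\|\mu^\sigma_t\|^p .$$

This class contains every rule based on the agent's own past states, actions and private randomness. The agent observes neither the mean field nor its rewards. A blind policy can be stored as a table $\pi_t(u\mid x_0,x)$, because the conditional law of the next move given the origin and current state generates the same flows. The Markov policies $\pi_t(u\mid x)$ of Jeloka et al. [2026a] are those that forget the origin.

**Motivating Example 1:** A swarm is released at one unknown site of a long ring, with $m\equiv1$ and $p=2$. A random walk covers about $\sqrt t$ sites by time $t$, so its cost is of order $\sqrt T$. Suppose instead that each robot draws $\xi$ uniformly from $[0,1)$ and follows

$$\omega_t=\omega_0-t+\lfloor(2t+1)\xi\rfloor. \tag{1}$$

The swarm is then uniform on $2t+1$ sites, and its cost is of order $\log T$. A general graph has no directions to commit to, and its bottlenecks matter for some initial distributions but not for others.

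**Definition 2 (Price of Blindness).** The price of blindness $\Lambda_p(n,\Delta)$ is the supremum of

$$\inf_{\sigma}\ \sup_{\mu\in\mathcal P(\mathcal X),\ T\ge1}\ \frac{J_T(\sigma,\mu)}{\mathrm{OPT}_T(\mu)}$$

over the games of Section 4.1 with at most $n$ states and maximum degree at most $\Delta$.

## 5 The Price of Blindness

**Theorem 1.** *For every game of Section 4.1 with $p=2$, there is a blind policy $\sigma$ such that*

$$J_T(\sigma,\mu)\le C\sqrt{\Delta\log n}\;\mathrm{OPT}_T(\mu)\qquad\text{for all }\mu\in\mathcal P(\mathcal X),\ T\ge1.$$

*Up to time $T$, the policy is computed from $O(1+\log T)$ inverses of $n\times n$ matrices.*

The policy runs in phases of doubling length (Algorithm 1 in Appendix A). In each phase the agent waits a random time, returns to its origin, and follows an electrical current to a new resting place. The resting distribution is as well spread as an informed population could make it at that scale, up to a constant. The traffic along the way may be too large by a factor $\lambda\approx\sqrt{\Delta\log n}$ in norm, and hence by $\lambda^2$ in cost. Stretching each phase by $\lambda$ multiplies the resting cost by $\lambda$ and divides the traffic cost by $\lambda$.

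**Theorem 2.** *For every game of Section 4.1 with $p>1$, there is a blind policy $\sigma$ such that $J_T(\sigma,\mu)\le C_p\,\Delta^{1-1/p}(\log n)\,\mathrm{OPT}_T(\mu)$ for all $\mu$ and $T$.*

**Remark 1.** A discounted cost is a nonnegative combination of finite-horizon costs. The same policies therefore achieve the same ratios for every discount factor.

The next theorem shows that a growing loss remains even with a known prior.

**Theorem 3.** *Let $p>1$, $\Delta\ge3$ and $n\ge\Delta^{C_p\Delta}$. There are a game of Section 4.1 with unit capacities, at most $n$ states and maximum degree at most $\Delta$, a horizon $T$, and a finitely supported prior on initial distributions, such that every blind policy satisfies*

$$\mathbb E\,J_T(\sigma,\mu)\ \ge\ c_p\,\Delta^{1-1/p}(\log n)^{1/p}\ \mathbb E\,\mathrm{OPT}_T(\mu).$$

Theorems 1 and 3 together determine the price for linear congestion.

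**Corollary 1.** *For $\Delta\ge3$ and $n\ge\Delta^{C\Delta}$, we have $\Lambda_2(n,\Delta)=\Theta(\sqrt{\Delta\log n})$.*

The construction also applies to the static problem of Harsha et al. [2008]. There, an oblivious routing fixes a random path from each vertex to a common target. A demand vector induces edge loads, with no cancellation between directions, and the cost is the sum of their squares.

**Corollary 2.** *For infinitely many $n$, there is an unweighted undirected graph on $n$ vertices, with one target, on which every oblivious routing costs at least $c\log n$ times the optimum for some demand.*

## 6 Attaining the Bound in Equilibrium

We now let agents choose their own trajectories. Fix a horizon $T$, a finite set $\mathbb M$ of initial distributions, a prior $\Gamma^*$ with full support on $\mathbb M$, and parameters $\alpha,\tau>0$. In scenario $\mu$, costs are measured in a unit $\theta(\mu)>0$. The entropic risk of a scenario-dependent cost $Z$ is

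$$\rho(Z)=\frac1\tau\log\sum_{\mu\in\mathbb M}\Gamma^*(\mu)e^{\tau Z(\mu)}=\max_{\Gamma\in\mathcal P(\mathbb M)}\Big\{\mathbb E_\Gamma Z-\frac1\tau\mathrm{KL}(\Gamma\,\|\,\Gamma^*)\Big\}. \tag{2}$$

**Definition 3 (Origin-Aware RQE).** A blind policy $\sigma$ on trajectories $(\omega_0,\dots,\omega_{T-1})$ is an origin-aware RQE if the following holds. Put

$$\hat\Gamma(\mu)\propto\Gamma^*(\mu)e^{\tau J_T(\sigma,\mu)/\theta(\mu)},\qquad \hat\mu(x)=\sum_\mu\hat\Gamma(\mu)\mu(x).$$

For every $x$ with $\hat\mu(x)>0$, we require $\sigma_x(\omega)\propto e^{-c_x(\omega)/\alpha}$, where

$$c_x(\omega)=\sum_{\mu\in\mathbb M}\frac{\hat\Gamma(\mu)\mu(x)}{\hat\mu(x)}\cdot\frac1{\theta(\mu)}\sum_{t=0}^{T-1}\Big(\frac{\mu^\sigma_t(\omega_t)}{m(\omega_t)}\Big)^{p-1}.$$

In an MF-RQE, a separate adversary tilts the original prior at every state and time. Here one adversary tilts it against the population's cost. Each agent then conditions on its own origin by Bayes' rule and plays a logit response over whole trajectories.

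**Theorem 4.** *For every game of Section 4.1, an origin-aware RQE exists. Every origin-aware RQE $\sigma$ satisfies, for every blind policy $\sigma'$,*

$$\rho\big(J_T(\sigma,\cdot)/\theta\big)\le\rho\big(J_T(\sigma',\cdot)/\theta\big)+p\alpha T\log(\Delta+1).$$

*In particular, if $p=2$ and $\theta=\mathrm{OPT}_T$, then for every $\mu\in\mathbb M$,*

$$\frac{J_T(\sigma,\mu)}{\mathrm{OPT}_T(\mu)}\le C\sqrt{\Delta\log n}+\frac1\tau\log\frac1{\Gamma^*(\mu)}+2\alpha T\log(\Delta+1).$$

The three terms are the costs of blindness, of finite risk aversion and of bounded rationality. The second shows that protecting a rare scenario requires risk aversion only logarithmic in its inverse probability.

## 7 Games with Polynomial Loss

Throughout this section, $p=2$.

**Cycle Game.** A Markov policy $\pi$ is an entropy-regularized MF-RQE [Jeloka et al., 2026a] if each $\pi_t(\cdot\mid x)$ minimizes, over action distributions $\varpi$,

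$$\frac1\tau\log\sum_{\mu\in\mathbb M}\Gamma^*(\mu)\,e^{-\tau\langle\varpi,\,Q^\pi_{\mu,t}(x,\cdot)\rangle}+\alpha\sum_u\varpi(u)\log\varpi(u). \tag{3}$$

Here $Q^\pi_{\mu,t}$ is the expected remaining reward of $\pi$ against the flow that $\pi$ generates from $\mu$.

**Proposition 1.** *Take the $n$-cycle with unit capacities, $T=\lceil n/2\rceil$, and the uniform prior on the $n$ point masses. For all $\alpha,\tau>0$, some MF-RQE has $J_T\ge c(\sqrt n/\log n)\,\mathrm{OPT}_T$ in every scenario. The blind policy (1) is optimal in every scenario.*

In particular, the MF-RQE of this game suffers this loss whenever it is unique.

**One-Way Game.** The upper bounds rely on moves being reversible.

**Proposition 2.** *For infinitely many $n$, there are a directed version of the game, with $n$ states and at most three actions per state, and a horizon, such that every blind policy has ratio at least $cn^{1/4}$ for some initial distribution.*

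**Movement-Cost Game.** The congestion benchmark of Jeloka et al. [2026a] also charges for moving. Whether a move is worth its price then depends on the unobserved density.

**Proposition 3.** *On the path with $n$ states, take the reward $-2\mu(x)-0.1\cdot\mathbf 1_{u\ne\mathrm{STAY}}$ and $T=\lceil n^{2/3}\rceil$. Every blind policy costs at least $cn^{1/3}$ times the informed optimum for some initial distribution.*

## 8 Conclusions and Future Work

For pure linear congestion on undirected graphs, the price of not observing the population is $\Theta(\sqrt{\Delta\log n})$ once $\Delta\ge3$ and $n\ge\Delta^{C\Delta}$. Origin-aware equilibria attain the upper bound up to explicit additive terms, while one-way moves or movement costs can make the price polynomial. Our constants are large and have not been optimized.

Two questions remain open. We do not know whether Markov policies, which forget the origin, can achieve a polylogarithmic ratio on all bounded-degree graphs. For $p\ne2$, the exponent of $\log n$ is determined only to lie between $1/p$ and $1$.

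## Appendix A: Algorithm Pseudocode

A *route* is a random finite walk along edges. Its *end law* $\nu$ is the law of its last vertex. Its *load* $F(e)$ is the expected number of crossings of $e$, counting both directions. The following algorithm turns routes into a blind policy. All random draws are independent.

**Algorithm 1: Multiscale Dispersal**

**Input:** the origin $x$, an integer $\lambda\ge1$, and a route from $x$ for each scale $s\in\{1,2,4,\dots\}$.

**Initialization:** $Z$ is the walk of length zero at $x$.

**For** $s=1,2,4,\dots$, with $\ell=\lambda s$:

1. Draw a walk $Y$ from the route at scale $s$.
2. If $Y$ has more than $\ell$ steps, keep only its first $I$ steps, with $I$ uniform on $\{0,\dots,\ell-1\}$.
3. Wait for a number of steps uniform on $\{0,\dots,\ell-1\}$.
4. Follow $Z$ backwards to $x$, and then follow $Y$.
5. Wait until the phase has lasted $3\ell$ steps, and set $Z\leftarrow Y$.

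## Appendix B: Proof of Theorem 1

Lemmas 1 and 2 hold for every $p>1$. Put $\kappa_0(\mu)=\|\mu\|$. For integers $s\ge1$, put

$$\kappa_s(\mu)=\inf\big\{\|\nu\|+\|F\|/s\big\},$$

where the infimum is over routes whose first vertex has law $\mu$. The sequence $(\kappa_s)_{s\ge0}$ is positive and nonincreasing.

**Lemma 1.** *We have $\sum_{s=0}^{T-1}\kappa_s(\mu)^p\le C_p\,\mathrm{OPT}_T(\mu)$.*

*Proof.* Take an optimal law on trajectories, with flow $(\mu_t)$, and put $a_t=\|\mu_t\|$. Let $f_t(y,z)$ be the probability of moving from $y$ to its neighbor $z$ at step $t$. Since $m(yz)^{1-p}\le m(y)^{1-p}+m(z)^{1-p}$,

$$\sum_{y,z}\frac{f_t(y,z)^p}{m(yz)^{p-1}}\le a_t^p+a_{t+1}^p .$$

Adding the two directions of each edge, the load of step $t$ has norm at most $2(a_t+a_{t+1})$. The first $t$ steps, with waits deleted, form a route with end law $\mu_t$. Therefore

$$\kappa_{t+1}\le a_t+\frac4{t+1}\sum_{i=0}^{t}a_i\qquad(0\le t<T).$$

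By Hardy's inequality, the running averages of a sequence have $\ell_p$ norm at most $p/(p-1)$ times that of the sequence. Together with $\kappa_0=a_0$, this proves the lemma. ∎

**Lemma 2.** *Let $K,\beta\ge1$, and run Algorithm 1 with $\lambda=\lceil\beta\Delta^{1-1/p}\rceil$. Let $\nu_s,F_s$ be the end law and load of the input route at scale $s$ when the origin has law $\mu$. Suppose that*

$$\|\nu_s\|\le K\kappa_s(\mu),\qquad\|F_s\|\le K\beta s\,\kappa_s(\mu)\qquad(s=1,2,4,\dots). \tag{B.1}$$

*Then $J_T(\sigma,\mu)\le12\lambda(6K)^p\sum_{s=0}^{T-1}\kappa_s(\mu)^p$ for every $T$.*

*Proof.* Let $F_s^+(y)$ be the expected number of departures from $y$ along the input route. It is a sum of at most $\Delta$ directed edge loads, and $m(yz)\le m(y)$. Hölder's inequality gives

$$\|F_s^+\|\le\Delta^{1-1/p}\|F_s\|\le K\lambda s\,\kappa_s .$$

Fix the phase at scale $s$, with $\ell=\lambda s$. A truncated walk ends at one of the first $\ell$ departure points of the original walk, chosen uniformly. Hence the end law $\tilde\nu_s$ after step 2 satisfies $\tilde\nu_s\le\nu_s+F_s^+/\ell$ coordinatewise. It follows that $\|\tilde\nu_s\|\le2K\kappa_s$. Truncation does not increase departures, and steps 3 and 4 take fewer than $3\ell$ steps.

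At any time $t$ in the phase, the agent is at the first vertex, the last vertex, or an interior position of the walk in step 4. Each interior position corresponds to a distinct departure of $Z$ or of $Y$. Given the two walks, a specified interior position is occupied at time $t$ for at most one of the $\ell$ delays. Thus, for $s\ge2$,

$$\mu_t^\sigma\le\tilde\nu_{s/2}+\tilde\nu_s+\frac{F^+_{s/2}+F^+_s}{\ell},\qquad\text{so}\qquad\|\mu^\sigma_t\|\le6K\kappa_{s/2}.$$

For $s=1$ the walk $Z$ is trivial, and the same argument gives $\|\mu_t^\sigma\|\le6K\kappa_0$.

The phase covers the times $3\lambda(s-1)\le t<3\lambda(2s-1)$, on which $t/(12\lambda)<s/2$. By monotonicity, $\|\mu_t^\sigma\|\le6K\kappa_{\lfloor t/(12\lambda)\rfloor}$ for all $t$. Summing $p$-th powers proves the claim. ∎

If $\mu$ is known, choose at each scale a route within a factor two of $\kappa_s(\mu)$, and condition it on its origin. Lemma 2 with $K=2$ and $\beta=1$ then gives

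$$\mathrm{OPT}_T(\mu)\le C_p\,\Delta^{1-1/p}\sum_{s=0}^{T-1}\kappa_s(\mu)^p. \tag{B.2}$$

We next construct routes that do not depend on $\mu$. Let $w$ be any positive weights on $\mathcal X\cup E$. Let $b_y$ be the unit vector of the state $y$, and put $b_e=b_y-b_z$ for an arbitrarily oriented edge $e=yz$. Define

$$W=\sum_{y}w(y)b_yb_y^{\top},\qquad L=\sum_ew(e)b_eb_e^{\top},\qquad G=(W+L)^{-1},\qquad g_x=Gb_x .$$

The matrix $G$ is symmetric. Its entries are positive, because $W+L$ is positive definite, irreducible and nonpositive off the diagonal.

**Lemma 3.** *For each $x$, there is a route from $x$ with end law $w(y)g_x(y)$ and load $w(e)|b_e^\top g_x|$.*

*Proof.* Put $j(y,z)=w(yz)\max\{g_x(y)-g_x(z),0\}$. The equation $(W+L)g_x=b_x$ reads

$$v(y):=w(y)g_x(y)+\sum_zj(y,z)=\mathbf 1_{y=x}+\sum_zj(z,y).$$

At $y$, let the walk stop with probability $w(y)g_x(y)/v(y)$ and move to $z$ with probability $j(y,z)/v(y)$. The value of $g_x$ strictly decreases along the walk. By induction in decreasing order of $g_x$, the walk visits $y$ with probability $v(y)$. Both formulas follow. ∎

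We call this the *electrical route* for $w$.

**Lemma 4.** *For every nonnegative vector $\mu$,*

$$\sum_ew(e)\Big(\sum_x\mu(x)\,|b_e^\top g_x|\Big)^2\le2(1+\log n)\,\mu^\top G\mu .$$

*Proof.* Assume $\mu\ne0$. Put $\phi=G\mu=\sum_x\mu(x)g_x$ and $R=\mu^\top G\mu$. For an edge $yz$, Cauchy–Schwarz gives

$$\Big(\sum_x\mu(x)|g_x(y)-g_x(z)|\Big)^2\le2\big(\phi(y)+\phi(z)\big)\sum_x\mu(x)\Big(\sqrt{g_x(y)}-\sqrt{g_x(z)}\Big)^2 .$$

Let $\psi(u)=u\log u-u$. Applying $\log t\le t-1$ at $t=\sqrt{u/v}$ yields

$$\mathsf B(v,u):=\psi(v)-\psi(u)-(v-u)\log u=v\log\frac vu-v+u\ \ge\ (\sqrt u-\sqrt v)^2 .$$

The left side of the lemma is therefore at most $2\sum_x\mu(x)I_x$, where

$$I_x=\sum_y\phi(y)\sum_{z\sim y}w(yz)\,\mathsf B\big(g_x(z),g_x(y)\big)=\sum_y\phi(y)\Big[(Lg_x)(y)\log g_x(y)-\big(L\psi(g_x)\big)(y)\Big].$$

Now use $Lg_x=b_x-Wg_x$, the symmetry of $L$, and $L\phi=\mu-W\phi$. The terms $w\phi g_x\log g_x$ cancel, leaving

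$$I_x=\phi(x)\log G_{xx}-\sum_y\mu(y)\psi(G_{xy})-\sum_yw(y)\phi(y)G_{xy}\le\sum_y\mu(y)G_{xy}\Big(1+\log\frac{G_{xx}}{G_{xy}}\Big).$$

Sum against $\mu(x)$ and symmetrize in $x,y$. Jensen's inequality with the probability weights $\mu(x)\mu(y)G_{xy}/R$ gives

$$\sum_x\mu(x)I_x\le\sum_{x,y}\mu(x)\mu(y)G_{xy}\Big(1+\log\frac{\sqrt{G_{xx}G_{yy}}}{G_{xy}}\Big)\le R\Big(1+\log\frac{\big(\sum_x\mu(x)\sqrt{G_{xx}}\big)^2}{R}\Big).$$

Finally, $\big(\sum_x\mu(x)\sqrt{G_{xx}}\big)^2\le n\sum_x\mu(x)^2G_{xx}\le nR$. ∎

*Proof of Theorem 1.* At scale $s$, use the electrical route for $w(y)=m(y)$ and $w(e)=s^2m(e)$. Fix $\mu$ and put $\phi=G\mu$. Then

$$R:=\langle\mu,\phi\rangle=\sum_ym(y)\phi(y)^2+s^2\sum_em(e)(b_e^\top\phi)^2 .$$

Lemmas 3 and 4 give

$$\|\nu_s\|^2=\sum_ym(y)\phi(y)^2\le R,\qquad\|F_s\|^2\le2(1+\log n)s^2R .$$

Now take any route from $\mu$, with end law $\nu^*$ and load $F^*$. Telescoping $\phi$ along it and applying Cauchy–Schwarz,

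$$R\le\langle\nu^*,\phi\rangle+\sum_eF^*(e)|b_e^\top\phi|\le\big(\|\nu^*\|+\|F^*\|/s\big)\sqrt R .$$

Hence $\sqrt R\le\kappa_s(\mu)$. So (B.1) holds for every $\mu$, with $K=1$ and $\beta=\sqrt{2(1+\log n)}$. Lemmas 2 and 1 give the stated ratio. Only $O(1+\log T)$ phases begin before time $T$, and each uses one matrix $G$. ∎

## Appendix C: Proof of Theorem 2

We use the following result, which is needed only in this appendix.

**Localization theorem** [Gurel-Gurevich et al., 2026]. *Consider a connected graph on $n'$ vertices, with positive edge weights $w$, Laplacian $\mathcal L$ and signed incidence vectors $b_e$. The matrix with entries $\sqrt{w(e)w(f)}\,|b_e^\top\mathcal L^\dagger b_f|$ has spectral norm at most $C_0\log n'$, where $C_0$ is an absolute constant.*

Put $h^2=\max\{2(1+\log n),\,C_0\log(n+1)\}$. For a vector $a$ on $\mathcal X\cup E$, write $a_{\mathcal X}$ and $a_E$ for its two parts.

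**Lemma 5.** *For positive weights $w$ on $\mathcal X\cup E$, let $S(i,j)=\sqrt{w(i)w(j)}\,|b_i^\top Gb_j|$. Then $a^\top Sa\le(|a_{\mathcal X}|_2+h|a_E|_2)^2$ for all $a\ge0$.*

*Proof.* The state–state block of $S$ is $W^{1/2}GW^{1/2}$, which has norm at most $1$. Lemma 4 with $\mu=W^{1/2}a_{\mathcal X}$ then shows that the edge–state block has norm at most $h$.

Now add a new vertex, joined to each state $y$ by an edge of weight $w(y)$. Grounding this vertex turns the Laplacian into $W+L$. So $S$ is the matrix of the localization theorem for the enlarged graph, and its edge–edge block has norm at most $h^2$. Adding the four blocks gives the claim. ∎

*Proof of Theorem 2.* Fix a scale $s$, and put $\Pi_w(i,j)=w(i)|b_i^\top Gb_j|$ for $i,j\in\mathcal X\cup E$.

If a walk goes from $x$ to $y$ through edges $e_1,e_2,\dots$, then $b_x=b_y+\sum_k\pm b_{e_k}$. Take any route from $\mu$, with end law $\nu^*$ and load $F^*$. By Lemma 3 and the triangle inequality, the electrical route from $\mu$ satisfies

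$$(\nu,F)\le\Pi_w(\nu^*,F^*)\quad\text{coordinatewise}. \tag{C.1}$$

Let $p'=p/(p-1)$. The dual of our norm is $\|\eta\|_*=(\sum_im(i)|\eta(i)|^{p'})^{1/p'}$. Let $\mathcal K$ be the set of pairs of nonnegative vectors $(\xi,\eta)$ with

$$\|\xi_{\mathcal X}\|\le1,\qquad\|\xi_E\|\le s,\qquad\|\eta_{\mathcal X}\|_*\le1,\qquad\|\eta_E\|_*\le\frac1{h^2s}.$$

For a strictly positive pair in $\mathcal K$, choose $w=\xi/\eta$ and $a=\sqrt{\xi\eta}$ coordinatewise. Hölder's inequality gives $|a_{\mathcal X}|_2\le1$ and $|a_E|_2\le1/h$. By Lemma 5,

$$\eta^\top\Pi_w\xi=a^\top Sa\le4 .$$

For a general pair, add $\varepsilon$ to every coordinate and let $\varepsilon\to0$. This shows that $\inf_w\eta^\top\Pi_w\xi\le4$ throughout $\mathcal K$.

In the coordinates $(\xi^p,\eta^{p'})$, the set $\mathcal K$ is compact and convex. For a nonnegative matrix $\Pi$, the function $\eta^\top\Pi\xi$ is continuous and concave in these coordinates, since it is a nonnegative combination of weighted geometric means. It is also linear in $\Pi$. Sion's minimax theorem therefore gives a finite convex combination $\bar\Pi$ of the matrices $\Pi_w$ with $\eta^\top\bar\Pi\xi\le5$ on all of $\mathcal K$.

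Let each agent draw $w$ from this mixture and follow its electrical route. Then (C.1) holds with $\bar\Pi$. Rescale $(\nu^*,F^*)$ by $\|\nu^*\|+\|F^*\|/s$, maximize over $\eta$, and minimize over comparison routes. For every $\mu$, this gives

$$\|\nu_s\|+\frac{\|F_s\|}{h^2s}\le5\kappa_s(\mu).$$

So (B.1) holds with $K=5$ and $\beta=h^2=O(\log n)$. Lemmas 2 and 1 finish the proof. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 2

We place the crowd in a region that can be left only along a few hidden coordinates. An informed population uses those coordinates directly, while a blind agent must try a constant fraction of all coordinates.

*Proof of Theorem 3.*

**Step 1: The graph.** Fix integers $D,d\ge1$. Let $q$ be the least integer with $q^{p-1}\ge2^{3p-1}$, and let $N$ be the least positive integer with $4^N\ge Dd$. For $j\in[N]$, put $d_j=\lceil d/2^j\rceil$ and $r_j=4^{N-j}$. Define

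$$B=4^Nd,\qquad P=B+(q-1)\sum_jd_jr_j,\qquad M=P\lceil B^{p-1}\rceil,\qquad V=BM,\qquad\ell_j=2^jM .$$

The graph $H$ has one *cell* for each $z\in\prod_{j}[q]^{d_j}$. The $d_j$ coordinates in the $j$-th factor form *group $j$*.

- Each cell has a *spine*, which is a path on $P$ vertices.
- Each cell has a *reservoir* of $V$ vertices, consisting of $B$ paths of $M$ vertices hanging from the spine.
- If two cells differ in exactly one coordinate, belonging to group $j$, their spines are joined by $r_j$ disjoint *wires*. Each wire is a path of $\ell_j$ edges.

Each spine vertex serves exactly one hanging path or wire. So $H$ is connected and has maximum degree $3$.

We have $P\le V$ and $\sum_jd_jr_j\ell_j\le\sum_j(d+2^j)4^{N-j}M\le\frac43V$. Hence

$$\text{a cell and the interiors of all its wires contain at most }2qV\text{ vertices.} \tag{D.1}$$

The game is played with unit capacities on the Cartesian product of $D$ copies of $H$. A move changes one factor, so the maximum degree is at most $3D$.

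A scenario is drawn by choosing, independently and uniformly, a factor $a\in[D]$, one *marked* coordinate $i_j$ in each group, and values $v_j\in[q]$. For $0\le j\le N$, let $S_j$ be the set of cells with $z(i_k)=v_k$ for all $k>j$. Let $\nu_j$ be uniform on the reservoirs of $S_j$.

The initial distribution $\mu$ is the product of $\nu_0$ in factor $a$ and the uniform distribution on $H$ in every other factor. In every scenario,

$$\|\mu\|^p=\zeta:=\big(V|S_0|\,|H|^{D-1}\big)^{1-p}.$$

The horizon is $T=\lceil DdM/(4q)\rceil$.

**Step 2: Blind agents stay crowded.** Let $\mathcal A$ be the event that, during the first $T-1$ steps, factor $a$ crosses an entire wire belonging to a marked coordinate.

Fix a trajectory, and let $n_j$ count its complete crossings of group-$j$ wires in all factors. Distinct crossings use distinct steps, so $\sum_jn_j\ell_j\le T-1$. Suppose that $(a,i)$ is drawn independently of the trajectory. Since $d_j\ell_j\ge dM$, the probability of $\mathcal A$ is at most

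$$\sum_j\frac{n_j}{Dd_j}\le\frac{T-1}{DdM}\le\frac1{4q}.$$

In the actual experiment, condition on $(a,i)$ and average over $v$. Factor $a$ of the origin is then uniform on the union of all reservoirs. By (D.1), the law of the origin is at most $2q$ times the uniform law on all states. Given the origin, a blind trajectory is independent of the scenario. Hence $\Pr(\mathcal A)\le1/2$.

Let $\Omega$ be the set of states whose factor $a$ lies in a cell of $S_0$ or in the interior of one of that cell's wires. Outside $\mathcal A$, the agent remains in $\Omega$. By (D.1), $|\Omega|\le2qV|S_0||H|^{D-1}$. The inequalities of Hölder and Jensen give, for $t<T$,

$$\mathbb E\|\mu_t^\sigma\|^p\ge\mathbb E\big[\mu_t^\sigma(\Omega)^p\,|\Omega|^{1-p}\big]\ge2^{-p}(2q)^{1-p}\zeta .$$

Therefore

$$\mathbb E\,J_T(\sigma,\mu)\ge c_p\,DdM\,\zeta. \tag{D.2}$$

**Step 3: Informed agents disperse.** We define a route in $H$ from $\nu_0$ to $\nu_N$, in $N$ stages. In stage $j$, the agent draws a uniform new value for coordinate $i_j$. If the value changes, it walks to the new cell through a uniformly chosen connecting wire, and stops at the corresponding reservoir vertex. This takes $\nu_{j-1}$ to $\nu_j$.

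Each source cell holds mass $\eta=1/|S_{j-1}|$. It has $q-1$ destination cells, which it shares with no other source. The loads in this stage are bounded as follows.

- In a source cell, reservoir edges carry at most $\eta/B$ and spine edges at most $\eta$.
- In a destination cell, both bounds are divided by $q$.
- Each edge of a wire in use carries $\eta/(qr_j)$.

Since $\|\nu_{j-1}\|^p=(\eta/V)^{p-1}$, the load $F^{(j)}$ of stage $j$ satisfies

$$\|F^{(j)}\|^p\le\eta^{p-1}\Big(\frac{2V}{B^p}+2P+\frac{\ell_j}{r_j^{p-1}}\Big)=\|\nu_{j-1}\|^p\Big(2M^p+2PV^{p-1}+2^{j(2p-1)}d^{p-1}M^p\Big).$$

Our choices of $M$ and $q$ give $PV^{p-1}\le M^p$ and $\|\nu_{j-1}\|^p\le2^{-(j-1)(3p-1)}\|\nu_0\|^p$. Thus $\|F^{(j)}\|\le C_p2^{-j}d^{1-1/p}M\|\nu_0\|$. The complete route therefore satisfies

$$\|F\|\le C_p\,d^{1-1/p}M\,\|\nu_0\|,\qquad\|\nu_N\|^p=q^{-N(p-1)}\|\nu_0\|^p\le\frac{\|\nu_0\|^p}{Dd}. \tag{D.3}$$

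To bound $\kappa_s(\nu_0)$ in $H$, use the trivial route for $s\le d^{1-1/p}M$, and this route for larger $s$. Since $p>1$ and $T\le DdM$,

$$\sum_{s<T}\kappa_s(\nu_0)^p\le C_p\Big(d^{1-1/p}M+\frac T{Dd}\Big)\|\nu_0\|^p\le C_p\,d^{1-1/p}M\,\|\nu_0\|^p .$$

Apply (B.2) in $H$, which has degree $3$, and let the population move only in factor $a$. In every scenario, this gives

$$\mathrm{OPT}_T(\mu)\le C_p\,d^{1-1/p}M\,\zeta. \tag{D.4}$$

**Step 4: Parameters.** By (D.2) and (D.4), the ratio of expected costs is at least $c_pDd^{1/p}$.

We have $\sum_jd_j\le d+N$, $P\le qB$ and $N\le1+\log(Dd)$. With (D.1), these give $\log|H|\le A_p(d+\log D)$ for a constant $A_p$ depending only on $p$.

Take $D=\lfloor\Delta/3\rfloor$ and $d=\lfloor\log n/(2A_pD)\rfloor$. If $n\ge\Delta^{2A_p\Delta}$, then $d\ge\max\{1,\log D\}$, and so $|H|^D\le n$. Finally, $Dd^{1/p}\ge c_p\Delta^{1-1/p}(\log n)^{1/p}$. ∎

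*Proof of Corollary 2.* Use the construction above with $p=2$, $D=1$ and $d$ large. Join every vertex of $H$ to a new target by its own path of $T^2$ edges. The resulting graph has $\log n=O(d)$.

Erasing loops does not increase loads, so we may assume that routing paths are simple. A routing is then a route in $H$ followed by a private path to the target. Its cost is $\|F\|^2+T^2\|\nu\|^2$. By (D.3), the optimum for each scenario demand is at most $CT^2\zeta/d$.

For an oblivious routing, extend the route in $H$ by waiting at its last vertex, and apply Step 2. With probability at least $1/2$, the first $T-1$ steps stay in $\Omega$. So at least one of two cases holds.

- With probability at least $1/4$, the route ends in $\Omega$. Then $\mathbb E\|\nu\|^2\ge c\zeta$.
- With probability at least $1/4$, the route makes $T-1$ moves inside $\Omega$. Since $\Omega$ spans at most $\frac32|\Omega|$ edges, $\mathbb E\|F\|^2\ge cT^2\zeta$.

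In both cases the expected cost is at least $cT^2\zeta$. Hence some demand has ratio at least $cd\ge c\log n$. ∎

## Appendix E: Proof of Theorem 4

*Proof.* Since $\hat\Gamma$ always has full support, the set of origins with $\hat\mu(x)>0$ does not depend on $\sigma$. The logit response of Definition 3 is a continuous self-map of a finite product of simplices. Brouwer's theorem gives an equilibrium.

Fix an equilibrium $\sigma$ and its $\hat\Gamma$. With $\mathcal H$ denoting Shannon entropy, consider the convex function

$$\Psi(\sigma')=\frac1p\,\mathbb E_{\hat\Gamma}\big[J_T(\sigma',\cdot)/\theta\big]-\alpha\sum_x\hat\mu(x)\,\mathcal H(\sigma'_x).$$

At $\sigma$, its partial derivative in $\sigma'_x(\omega)$ is $\hat\mu(x)\big[c_x(\omega)+\alpha+\alpha\log\sigma_x(\omega)\big]$. This does not depend on $\omega$, so $\sigma$ minimizes $\Psi$. Since $0\le\mathcal H\le T\log(\Delta+1)$,

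$$\mathbb E_{\hat\Gamma}\big[J_T(\sigma,\cdot)/\theta\big]\le\mathbb E_{\hat\Gamma}\big[J_T(\sigma',\cdot)/\theta\big]+p\alpha T\log(\Delta+1).$$

Subtract $\tau^{-1}\mathrm{KL}(\hat\Gamma\|\Gamma^*)$ from both sides. The left side becomes $\rho(J_T(\sigma,\cdot)/\theta)$, because $\hat\Gamma$ attains the maximum in (2) for $\sigma$. Bounding the right side by (2) gives the first claim.

For the second claim, take $\sigma'$ from Theorem 1 and use $\rho(Z)\ge Z(\mu)+\tau^{-1}\log\Gamma^*(\mu)$. ∎

## Appendix F: Proofs of Propositions 1–3

*Proof of Proposition 1.* Map a Markov policy to the response to its flows, computed from (3) by backward induction. Each step minimizes a jointly continuous function that is strictly convex in $\varpi$. The map is therefore single-valued and continuous. It also commutes with rotations and reflections of the cycle.

Brouwer's theorem, applied to the compact convex set of invariant policies, gives an invariant MF-RQE. Under this policy, an agent's steps are independent, symmetric and bounded by one. By Chebyshev's inequality, at time $t$ at least $3/4$ of the mass lies on at most $4\sqrt t+1$ states. Hence

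$$J_T\ge\sum_{t<T}\frac9{16(4\sqrt t+1)}\ge c\sqrt n .$$

From a point mass, only $2t+1\le n$ states are reachable at time $t<T$. Policy (1) has increments in $\{-1,0,1\}$ and is uniform on those states. It is therefore optimal, with cost $\sum_{t<T}1/(2t+1)\le1+\log T$. ∎

*Proof of Proposition 2.* We adapt the graph of Azar et al. [2003]. For $k\ge4$, take a *source* for each pair $\{i,j\}\subset[k]$, and a *hub* and an *exit* for each $i\in[k]$. Source $\{i,j\}$ leads to hubs $i$ and $j$, and hub $i$ leads to exit $i$. Exits have capacity $k$, and all other states have capacity $1$. Thus $n=\Theta(k^2)$. Put $T=\lceil\sqrt k\rceil$.

Scenario $i$ is uniform on the $k-1$ sources containing $i$. Sending source $\{i,j\}$ through hub $j$ to its exit costs at most $3/(k-1)$.

Now draw $i$ uniformly, and let $\varepsilon$ be the probability that a blind agent leaves its source by time $T-1$.

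- If $\varepsilon\le1/2$, the expected cost on the sources is at least $T/(4(k-1))$.
- If $\varepsilon>1/2$, note that given the source, either of its two hubs is equally likely to be hub $i$. So $\mathbb E\sum_{t<T}\mu^\sigma_t(\text{hub }i)\ge1/4$. By Cauchy–Schwarz, the expected cost is at least $1/(16T)$.

In both cases some scenario has ratio at least $c\sqrt k\ge cn^{1/4}$. ∎

*Proof of Proposition 3.* Suppose first that, from every origin, the agent moves within the horizon with probability at least $1/2$. The uniform initial distribution then costs at least $0.05$, whereas standing still costs $2T/n$. The ratio is at least $cn/T\ge cn^{1/3}$.

Otherwise, there is an origin $x$ from which the agent stays throughout with probability at least $1/2$. The point mass at $x$ then costs at least $T/2$. An informed population can spread evenly over $k=\lceil\sqrt T\rceil$ consecutive states containing $x$ within $k$ steps, and remain there. This costs at most $2.1k+2T/k=O(\sqrt T)$. The ratio is at least $c\sqrt T\ge cn^{1/3}$. ∎
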